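# Bayesian variable selection in polynomial time on average, for correlated designs with p ≤ n and high signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a running time guarantee for the Gibbs sampler in the linear model with a Bernoulli-Gaussian (spike and slab) prior. The number of predictors $p$ may be proportional to the sample size $n$, and a constant fraction $\rho$ of them may be active. The design is any fixed standardized matrix of full column rank, and $1/\kappa$ denotes the smallest eigenvalue of $X^TX/n$. Suppose that the data are drawn from the model. Suppose also that the signal-to-noise ratio $s$ of a coefficient exceeds a fixed power of $\kappa\log n/\{\rho(1-\rho)\}$ and is at most polynomial in $n$. Then an annealed Gibbs sampler draws from the posterior in polynomial time, with inverse polynomial expected error in total variation. It also estimates the marginal likelihood. No incoherence, upper eigenvalue or minimum signal condition is needed. For fixed $\rho$ the posterior is spread over $\exp(cp/\sqrt s)$ models, so arguments based on selection consistency do not apply. The proof exchanges clusters of coefficients between two posterior draws, and controls their interaction with the fractional Kahn–Kalai theorem.

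**Keywords and phrases:** Bernoulli-Gaussian model, Markov chain Monte Carlo, weak Poincaré inequality, mean field variational Bayes.

## 1. Introduction

A Bayesian analysis of variable selection assigns a probability to each of $2^p$ models. Beyond a few dozen predictors these cannot be listed. The usual remedies are Markov chain Monte Carlo (MCMC) [11, 17] and mean field variational Bayes (VB) [20, 22, 23]. MCMC has the correct limit, but the time needed to approach it is rarely known. VB is fast, but its error is rarely known.

Ormerod, You and Müller [22] studied VB for the Bernoulli-Gaussian model and proved that it selects the true model when $p$ is fixed. They singled out problems with $n>p$ and too many models to enumerate as their main target, and left diverging $p$ open. They measured accuracy against a Gibbs sampler, while observing that one cannot tell whether such a sampler has converged. Behind this lies a basic question. When $p$ is comparable to $n$ and the predictors are strongly correlated, can the posterior be computed accurately in polynomial time at all?

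We show that it can, on average over data from the model, by annealing a random scan version of the Gibbs sampler in [22]. Let $\rho$ be the prior inclusion probability and $s=n\sigma_\beta^2/\sigma^2$. The design has full column rank and columns of squared norm at most $n$, and $1/\kappa$ is the smallest eigenvalue of $X^TX/n$. Our contributions are the following.

(i) If $s$ exceeds a fixed power of $\kappa\log p/\{\rho(1-\rho)\}$, the posterior over models satisfies a weak Poincaré inequality with a polynomial constant, on average over the data.

(ii) Under the same condition with $\log n$ in place of $\log p$, and with $s$ at most polynomial in $n$, annealed Gibbs sampling attains inverse polynomial average error in polynomial time. This covers posterior draws and the marginal likelihood.

(iii) For fixed $\rho$ and $s\ge1$, every list of $\exp(cp/\sqrt s)$ models has vanishing expected posterior mass as $p/\sqrt s\to\infty$.

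(iv) Priors on the hyperparameters are allowed. In the model of [22], with fixed $\rho$ and $\sigma_\beta^2$ and an inverse gamma prior on $\sigma^2$, the average errors vanish for all $p\le n$ provided that $\kappa\le n^{1/20}$.

To our knowledge, (ii) is the first polynomial time guarantee for a spike and slab posterior that allows both a linear number of active variables and general, strongly correlated, fixed designs.

The rapid mixing results of [27, 28] require the posterior to concentrate on one model, which (iii) rules out. Kumar, Sarkar, Tian and Zhu [15, 16] allow model uncertainty and, as we do, draw the data from the model. With $k$ active variables they need $n\gtrsim k^3$ under restricted isometry, or $n\gtrsim k^{3/2}$ for independent Gaussian covariates, up to logarithms. Their results cover $p>n$ and every noise level, which ours do not.

Montanari and Wu [19] allow $k$ proportional to $n$ and any response. Their sufficient condition, however, forces the condition number of the design towards one as $s$ grows. Their diffusion sampler [18] concerns designs with independent entries. The sufficient conditions of [20] for the accuracy of mean field approximations ask the off-diagonal part of the Gram matrix to have squared Frobenius norm $o(p)$.

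Several ideas in our proof have precedents. Exchanging components between two configurations underlies canonical paths [14], disagreement percolation [4] and the cluster moves of [12]. Small submatrices on the disagreement set of two replicas are used for Ising models in [3]. Annealing under weak Poincaré inequalities is developed in [13], and annealing by adding noise to the data appears in [26].

The main new difficulty is that the joint law of two posterior draws is intractable. We show that their marginal laws suffice. The set of weak coefficients in the two draws is *spread*, and the theorem of Frankston, Kahn, Narayanan and Park [10] then transfers bounds for random submatrices [6, 24] to this dependent set.

Section 2 describes the model and the algorithm. Section 3 states the results for fixed hyperparameters, Section 4 treats unknown hyperparameters, and Section 5 concludes. Proofs are in the appendices.

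## 2. Bayesian linear model and Gibbs sampler

We consider the model

$$
y\mid\beta,\gamma\sim N(X\Gamma\beta,\sigma^2I),\qquad \beta_j\sim N(0,\sigma_\beta^2),\qquad \gamma_j\sim\text{Bernoulli}(\rho), \tag{1}
$$

where $\Gamma=\mathrm{diag}(\gamma)$ and the $\beta_j$ and $\gamma_j$ are independent. The hyperparameters $\psi=(\sigma^2,\sigma_\beta^2,\rho)$ are fixed until Section 4. We identify $\gamma$ with the set $\{j:\gamma_j=1\}$.

Let $G=X^TX/n$, $\Sigma=G^{-1}$ and $\kappa=\|\Sigma\|$, where matrix norms are operator norms. Put $b=\sqrt n\beta/\sigma$ and $\theta=\Gamma b$, so that $b_j\sim N(0,s)$. The scaled least squares estimate $z=\sqrt n\,\widehat\beta_{\rm LS}/\sigma$ is sufficient, and

$$
z=\theta+e,\qquad e\sim N(0,\Sigma)\ \text{ independent of }\theta. \tag{2}
$$

Write $\phi(\cdot\,;V)$ for the $N(0,V)$ density. Then $p(y,\gamma\mid\psi)=c(y)h(\gamma)$, where

$$
h(\gamma)=\rho^{|\gamma|}(1-\rho)^{p-|\gamma|}\phi(z;\Sigma+s\Gamma),\qquad
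c(y)=\frac{(2\pi)^{p/2}\,e^{-\|y-X\widehat\beta_{\rm LS}\|^2/2\sigma^2}}{(2\pi\sigma^2)^{n/2}\,|G|^{1/2}}. \tag{3}
$$

The posterior over models is $\pi\propto h$.

A *Gibbs step* draws $b$, picks $j$ uniformly, and redraws $\gamma_j$, using the full conditionals

$$
\begin{aligned}
b\mid\gamma&\sim N(V\Gamma Gz,V),& V&=(\Gamma G\Gamma+I/s)^{-1},\\
\operatorname{logit}P(\gamma_j=1\mid\text{rest})&=\operatorname{logit}\rho+b_jg_j-\tfrac12G_{jj}b_j^2,& g_j&=(Gz)_j-\textstyle\sum_{k\ne j}G_{jk}\gamma_kb_k.
\end{aligned} \tag{4}
$$

This is a random scan form of the sampler of [17] and of equation (16) in [22].

To initialize it we add noise to $z$ until the errors are uncorrelated. The indicators are then independent under the posterior. Algorithm 1 removes this noise gradually and accumulates an annealed importance sampling weight [21].

**Algorithm 1** *Annealed Gibbs sampler for fixed $\psi$.*

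1. Input $(y,X,\psi,K,m)$. Draw $\xi\sim N(0,I_p)$.
2. For $i=0,\dots,K$ and $u=i/K$, put
$$\Sigma_i=\Sigma+u^2(\kappa I-\Sigma),\qquad z_i=z+u(\kappa I-\Sigma)^{1/2}\xi .$$
Define $h_i$ by (3) with $(z_i,\Sigma_i)$ in place of $(z,\Sigma)$. Let $Z_i=\sum_\gamma h_i(\gamma)$ and $\pi_i=h_i/Z_i$.
3. Since $\Sigma_K=\kappa I$, both $\pi_K$ and $Z_K$ factorize over $j$. Draw $\gamma\sim\pi_K$ and set $W\leftarrow c(y)Z_K$.
4. For $i=K-1,\dots,0$, set $W\leftarrow W\,h_i(\gamma)/h_{i+1}(\gamma)$. Then apply $m$ Gibbs steps with $(z_i,\Sigma_i^{-1})$ in place of $(z,G)$.
5. Output $(\gamma,W)$.

We count arithmetic operations, elementary functions and scalar random draws at unit cost. A Gibbs step then costs $O(p^3)$.

## 3. Theory

We make two assumptions.

(A1) The design is fixed, $\mathrm{rank}(X)=p$, and $\|X_j\|^2\le n$ for all $j$.

(A2) The data are generated from (1).

Under (A1) we have $p\le n$ and $\kappa\ge1$. For a sufficiently large absolute constant $C_0\ge1$, define

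$$
s_*(\ell)=\frac{C_0\,\kappa^{18}\,\ell^{58}}{\{\rho(1-\rho)\}^{6}},\qquad \omega=\frac{\rho}{(1-\rho)\sqrt{1+s}} .
$$

We have not tried to reduce the exponents. For a function $f$ of the model, let $\mathrm{osc}(f)=\max f-\min f$ and

$$
\mathcal D(f)=\sum_{j=1}^p\mathbb E_\pi\{f(\gamma\cup\{j\})-f(\gamma)\}^2 .
$$

**Main Result 1** (Proof in Appendix B.1). *Assume (A1) and (A2). Let $0<\varepsilon\le1/2$ and suppose that $s\ge s_*(\log(8p/\varepsilon))$. Then there is a function $r(z)\ge0$ with $\mathbb E\,r(z)\le\varepsilon$ such that, for every $f$,*

$$
\mathrm{Var}_\pi(f)\le 8(8p/\varepsilon)^5\,\mathcal D(f)+r(z)\,\mathrm{osc}(f)^2 . \tag{5}
$$

**Remark:** Inequality (5) says that, for typical data, no two substantial sets of models are separated by a superpolynomial bottleneck. The proof uses only $G_{jj}\le1$ and $\Sigma_{jj}\le\kappa$. For this result $\kappa$ can therefore be replaced by the largest variance inflation factor.

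**Main Result 2** (Proof in Appendix B.2). *There is an absolute constant $a\ge 2$ with the following property. Assume (A1) and (A2), let $N\ge\max(n,2)$, and suppose that $s_*(a\log N)\le s\le N$. For suitable $K,m\le N^a$, depending only on $N$, the output of Algorithm 1 satisfies*

$$
\mathbb E\;d_{\rm TV}\{\mathrm{Law}(\gamma\mid y),\pi\}\le\frac1N,
\qquad
P\left(\left|\log\frac{W}{p(y\mid\psi)}\right|>\frac1N\right)\le\frac1N .
$$

*Here $\mathrm{Law}(\gamma\mid y)$ is the law of the output. The probability is over the data and the algorithm.*

**Remark:** The largest eigenvalue of $G$ plays no role. For example, if all predictors have correlation $0.8$ then $\kappa=5$, although the condition number is of order $p$. The degree of the polynomial running time depends on neither $\kappa$ nor $\rho$.

The next result shows that the posterior is far from degenerate in this regime.

**Main Result 3** (Proof in Appendix B.3). *Assume (A1) and (A2), and let $N_0=(1+\omega)^{(1-\rho)p/4}$. Every data-dependent list $\mathcal L$ of at most $N_0$ models satisfies*

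$$
\mathbb E\,\pi(\mathcal L)\le N_0^{-1}+e^{-(1-\rho)^2p/2}.
$$

**Remark:** For fixed $\rho$ and large $s$ we have $\log N_0\sim\rho p/(4\sqrt s)$. With $\kappa$ bounded and $p$ proportional to $n$, Main Result 2 therefore covers posteriors spread over $\exp(p/\mathrm{polylog}\,p)$ models. If $\psi$ is fixed then $s$ is of order $n$. An approximation that concentrates on one model, as VB does in the fixed $p$ theory of [22], then has total variation error tending to one as soon as $p/\sqrt n\to\infty$.

## 4. Unknown hyperparameters

Now let $\psi$ have any prior from which we can draw. Assumption (A2) then includes drawing $\psi$ from this prior.

**Algorithm 2** *Posterior computation with unknown $\psi$.*

1. For $r=1,\dots,R$, independently draw $\psi_r$ from its prior and run Algorithm 1 to obtain $(\gamma_r,W_r)$.
2. Set $\widehat p(y)=R^{-1}\sum_rW_r$ and $\widehat w_j=\sum_rW_r\gamma_{rj}\big/\sum_rW_r$.
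3. Select one pair $(\gamma_r,\psi_r)$ with probability proportional to $W_r$. Draw $\beta$ from its Gaussian conditional distribution given this pair and $y$.

Call $\psi$ *admissible* if $\sigma^2$ and $\sigma_\beta^2$ lie in $[1/N,N]$ and $s\ge s_*(6a\log N)$.

**Main Result 4** (Proof in Appendix B.4). *Assume (A1) and (A2), and let $N\ge\max(n,2)$. There are choices of $K$, $m$ and $R$, bounded by an absolute power of $N$, for which each of the following is at most $1/N+4P(\psi\text{ is not admissible})$:*

*(a) the expected total variation distance between the law of the output $(\beta,\gamma,\psi)$ given $y$ and the posterior;*

*(b) $\mathbb E\,|\widehat p(y)/p(y)-1|$;*

*(c) $\mathbb E\max_j|\widehat w_j-P(\gamma_j=1\mid y)|$.*

**Remark:** The model of [22] has fixed $\rho$ and $\sigma_\beta^2$ and a fixed inverse gamma prior on $\sigma^2$. Suppose that $\kappa\le n^{1/20}$ and take $N=n$. For large $n$, every $\sigma^2\in[1/n,n^{1/20}]$ is admissible. Hence (a)–(c) tend to zero, uniformly over $p\le n$ and over all such designs. If $\sigma^2$ is fixed instead, taking $N=n^k$ makes them at most $n^{-k}$ for large $n$.

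## 5. Conclusion

For data from the Bernoulli-Gaussian model with $p\le n$, strong correlation and extensive model uncertainty do not prevent polynomial time computation of the posterior. It suffices that $s$ is at most polynomial in $n$ and exceeds a fixed power of $\kappa\log n/\{\rho(1-\rho)\}$.

The guarantee has limits. It is an average over data from the model, and does not cover every response or a misspecified prior. It concerns the annealed sampler, and says nothing about the Gibbs sampler from an arbitrary start. The exponents are too large to guide practice, and we report no numerical experiments.

We were unable to replace the polylogarithmic lower bound on $s$ by a constant depending on $\kappa$ and $\rho$. That is the main question left open. Non-Gaussian slabs, and dense models with $p>n$, are also not covered.

## Appendix A: Derivation of Algorithm 1

**Result 1.** *Suppose that $G_{jj}\le1$ for all $j$, and let $j\notin\gamma$.*

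*(a) For every $z$, $\pi(\gamma\cup\{j\})\ge\omega\,\pi(\gamma)$.*

*(b) The Gibbs step induces a kernel $P$ on models that is self-adjoint and positive semidefinite on $L^2(\pi)$. If $s\ge1$, then $\langle f,(I-P)f\rangle_\pi\ge\alpha\,\mathcal D(f)$ with $\alpha=\rho/(7p\sqrt s)$.*

**Proof of Result 1:** Adding $j$ adds $s$ to one diagonal entry of $\Sigma+s\Gamma$. This cannot increase the quadratic form in (3). It multiplies the determinant by

$$1+s\{(\Sigma+s\Gamma)^{-1}\}_{jj}\le1+sG_{jj}\le1+s.$$

This proves (a).

For (b), work under the posterior of $(b,\gamma)$. Let $\Pi$ be conditional expectation given $\gamma$, and let $\Pi_j$ be conditional expectation given everything except $\gamma_j$. Then $P=p^{-1}\sum_j\Pi\,\Pi_j\Pi$, which is self-adjoint and positive semidefinite.

When $j\notin\gamma$, the draw $b_j\sim N(0,s)$ is independent of $g_j$. With probability at least $e^{-1/2}/\sqrt{2\pi s}$ we have $|b_j|\le1$ and $b_jg_j\ge0$. In that case (4) includes $j$ with probability at least $\rho e^{-1/2}$. Hence $P(\gamma,\gamma\cup\{j\})\ge\alpha$. By reversibility,

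$$
\langle f,(I-P)f\rangle_\pi=\sum_\gamma\sum_{j\notin\gamma}\pi(\gamma)P(\gamma,\gamma\cup\{j\})\{f(\gamma\cup\{j\})-f(\gamma)\}^2\ge\alpha\,\mathcal D(f).\qquad\square
$$

**Result 2.** *For all $y$, $\psi$, $\xi$ and every model $\gamma'$, the output of Algorithm 1 satisfies $\mathbb E[W\mathbf 1\{\gamma=\gamma'\}\mid y,\xi]=p(y,\gamma'\mid\psi)$.*

**Proof of Result 2:** After step 3 the weighted law of $\gamma$ is $c(y)h_K$. Each reweighting changes $c(y)h_{i+1}$ into $c(y)h_i$, and the Gibbs steps that follow preserve it. Finally, $h_0=h$. □

## Appendix B: Proofs

We use three published results. Call a random subset $U$ of $\{1,\dots,p\}$ *$q$-spread* if $P(A\subseteq U)\le q^{|A|}$ for every $A$. A *$q$-random* set contains each index independently with probability $q$.

**Lemma 1** ([10], Theorem 1.1). *There is an absolute constant $K_0$ with the following property. Suppose that an increasing family $\mathcal F$ of subsets of $\{1,\dots,p\}$ contains a $q$-spread random set almost surely. If $K_0q\log(2p)\le q'\le1$, then a $q'$-random set belongs to $\mathcal F$ with probability at least $1/2$.*

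This is the cited theorem applied to $\mathcal F$, whose fractional expectation-threshold is at most $q$.

**Lemma 2** ([9], Theorem 1). *Let $x\in\{\pm1\}^k$ have probabilities proportional to $\exp(x^TAx/2)$, where $0\preceq A\prec I$. Then, for every $F$,*
$$(1-\|A\|)\,\mathrm{Var}(F)\le\sum_i\mathbb E\,\mathrm{Var}(F\mid x_{-i}).$$

**Lemma 3** ([25], Theorem 5.1.1). *Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $L$. Then*
$$\mathbb E\|Y\|\le2\|\mathbb EY\|+L\log p .$$
*If $\mathbb EY\succeq\mu I$, then $P\{\lambda_{\min}(Y)\le\mu/2\}\le pe^{-\mu/(8L)}$.*

We also use the fact that, in a graph with degrees at most $\Delta$, at most $(e\Delta)^k$ connected sets of size $k$ contain a given vertex [5].

### B.1. Proof of Main Result 1

We work with (2) and use only $G_{jj}\le1$ and $\Sigma_{jj}\le\kappa$. Put

$$
\ell=\log\frac{8p}{\varepsilon},\qquad T=\sqrt{2\kappa\ell},\qquad \Lambda=\frac{16\ell}{\rho},\qquad \eta=\frac1{320\,\kappa\ell^3},
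$$

$$
\Delta=\frac\Lambda{\eta^2},\qquad q=3\sqrt{T\omega},\qquad k_0=\frac{4\ell}{\log(1/\omega)} .
$$

The quantity $\Delta^4T^2$ is an absolute multiple of $\kappa^9\ell^{29}\rho^{-4}$, and $1/\omega\ge(1-\rho)\sqrt s/\rho$. So if $C_0$ is large, the assumption $s\ge s_*(\ell)$ gives

$$
s\ge3T^2,\qquad 3e\Delta\sqrt T\le\omega^{-1/4},\qquad e\Delta q\le\omega^{1/4}, \tag{6}
$$

and makes $\omega$ smaller than any prescribed absolute constant. In particular, $k_0\le\ell$.

Define the *core* $\mathcal C=\{j:|z_j|>T\}$, and write $\mathcal O$ for its complement. Let

$$
M=G_{\mathcal{OO}}-G_{\mathcal{OC}}(G_{\mathcal{CC}}+I/s)^{-1}G_{\mathcal{CO}} .
$$

This matrix describes the interaction between the remaining coefficients once the core has been integrated out. Our first result is a form of the Nyström approximation bound (compare [2]).

**Result 3.** *We have $M\succeq0$ and $M_{jj}\le1$. Moreover, $P(\|M\|>\Lambda)\le\varepsilon/8$.*

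**Proof of Result 3:** Let $v_j$ be the columns of $G^{1/2}$, so that $\|v_j\|\le1$ and $\sum_jv_jv_j^T=G$. Put $Y_{\mathcal C}=\sum_{j\in\mathcal C}v_jv_j^T$. Woodbury's identity gives

$$M_{ij}=v_i^T(I+sY_{\mathcal C})^{-1}v_j,$$

which proves the first two claims.

Given the error vector, the events $\{j\in\mathcal C\}$ are independent. By (6), each has probability at least $\rho(1-2T/\sqrt{2\pi s})\ge\rho/2$. With $A=G+\Lambda I$, consider

$$
A^{-1/2}\{Y_{\mathcal C}+\tfrac12\rho\Lambda I\}A^{-1/2}.
$$

Its conditional mean is at least $\rho I/2$. It is a sum of independent positive semidefinite terms of norm at most $1/\Lambda$, after splitting the deterministic term into small pieces. By Lemma 3 it is at least $\rho I/4$, except with probability $pe^{-\ell}=\varepsilon/8$. In that case

$$G\preceq(4/\rho)Y_{\mathcal C}+\Lambda I\preceq\Lambda(I+sY_{\mathcal C}),$$

and so $\|M\|\le\Lambda$. □

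Suppose that $\|M\|\le\Lambda$. Each row of $M$ then has squared norm $(M^2)_{ii}\le\Lambda M_{ii}\le\Lambda$.

Join distinct $i,j\in\mathcal O$ by an edge if $|M_{ij}|>\eta$. This graph has degrees at most $\Delta$. Let $J$ be $M$ with the diagonal and the edge entries set to zero. The edge entries have absolute row sums at most $\Lambda/\eta$, so

$$
|J_{ij}|\le\eta,\qquad \sum_jJ_{ij}^2\le\Lambda,\qquad \|J\|\le3\Lambda/\eta . \tag{7}
$$

The graph and $J$ depend on the data only through $\mathcal C$. We write $J_A$ for the principal submatrix on $A$.

Now let $\theta$ and $\theta'$ be independent posterior draws given $z$, with supports $\gamma$ and $\gamma'$. By (A2), both $(\theta,z)$ and $(\theta',z)$ have the law (2). Let

$$\mathcal E=\{\|z-\theta\|_\infty\le T\}.$$

Then $P(\mathcal E^c)\le2pe^{-\ell}=\varepsilon/4$, and $\mathcal C\subseteq\gamma$ on $\mathcal E$. Put $U_1=\gamma\setminus\mathcal C$ on $\mathcal E$, and $U_1=\emptyset$ otherwise. Define $\mathcal E'$ and $U_2$ in the same way from $\theta'$.

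**Result 4.** *Given $\mathcal C$, the set $U_1\cup U_2$ is $q$-spread.*

**Proof of Result 4:** Condition on an error vector $z-\theta$ satisfying $\mathcal E$. The $\theta_j$ are independent, and they remain independent after further conditioning on $\mathcal C$, since this restricts each one separately. For $j\notin\mathcal C$, the conditional probability that $j\in\gamma$ is at most

$$
\frac{\rho\cdot2T/\sqrt{2\pi s}}{1-\rho}\le2T\omega\le1 .
$$

So $U_1$ is $2T\omega$-spread given $\mathcal C$, and the same holds for $U_2$.

If a set of size $k\ge1$ lies in $U_1\cup U_2$, one of its subsets of size $\lceil k/2\rceil$ lies in $U_1$ or in $U_2$. There are at most $2^{k-1}$ such subsets. The probability is therefore at most $2^k(2T\omega)^{k/2}\le q^k$. □

Nothing about the dependence between the two draws was used. The next result shows that nothing more is needed.

**Result 5.** *Let $J$ be a fixed symmetric matrix with zero diagonal that satisfies (7). If $U$ is $q$-spread, then $P(\|J_U\|>20\ell\eta)\le e^{-\ell}$.*

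**Proof of Result 5:** Put $q'=eK_0q\ell$. By (6), $q\Delta$ is as small as we please. Since $\Delta\ge\ell$, we have $q'\le1$.

*Step 1: independent sets.* Let $V$ and $V'$ be independent $q'$-random sets, with coordinate projections $P_V$ and $P_{V'}$. If $I'$ is a $1/2$-random set, then $J=4\,\mathbb E[P_{I'}J(I-P_{I'})]$, because $J$ has zero diagonal. Given $I'$, the parts of $V$ inside and outside $I'$ are independent. Hence

$$\mathbb E\|J_V\|\le4\,\mathbb E\|P_VJP_{V'}\|.$$

Let $\varrho$ be the largest squared row norm of $JP_{V'}$. We apply Lemma 3 three times: to the rows of $JP_{V'}$, to the columns of $J$, and to the diagonal matrices $\mathrm{diag}_i(J_{ij}^2)$. This gives

$$
\mathbb E\|P_VJP_{V'}\|^2\le2q'\,\mathbb E\|JP_{V'}\|^2+\ell\,\mathbb E\varrho,
$$

$$
\mathbb E\|JP_{V'}\|^2\le2q'\|J\|^2+\ell\Lambda,\qquad \mathbb E\varrho\le2q'\Lambda+\ell\eta^2 .
$$

Therefore $\mathbb E\|J_V\|\le8q'\|J\|+8\sqrt{q'\ell\Lambda}+4\ell\eta$.

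Next fix a set $S$ with $|S|\le\ell$. We have $\|J_S\|\le\ell\eta$. The block of $J$ with rows in $S$ and columns in $V$ has expected squared Frobenius norm at most $q'\ell\Lambda$. Using (7) and $\Lambda=\Delta\eta^2$,

$$
\mathbb E\|J_{V\cup S}\|\le\ell\eta\left\{5+24eK_0q\Delta+9\sqrt{eK_0q\Delta}\right\}<10\,\ell\eta . \tag{8}
$$

*Step 2: spread sets.* The family $\mathcal F=\{A:\|J_A\|>20\ell\eta\}$ is increasing. Suppose that $P(U\in\mathcal F)>e^{-\ell}$, and let $P'$ denote probability conditional on this event. As in the sunflower argument of [1], choose a maximal set $S$ such that

$$P'(S\subseteq U)\ge(eq)^{|S|}.$$

The empty set satisfies this inequality, so $S$ exists. Since $P'(S\subseteq U)\le e^\ell q^{|S|}$, we have $|S|\le\ell$.

By maximality, $U\setminus S$ is $eq$-spread under $P'(\,\cdot\mid S\subseteq U)$. It belongs to the increasing family $\{A:A\cup S\in\mathcal F\}$. Lemma 1 then gives $P(V\cup S\in\mathcal F)\ge1/2$. This contradicts (8) and Markov's inequality. □

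Let $U=(\gamma\cup\gamma')\setminus\mathcal C$, and call the connected components of $U$ in the graph *clusters*. Let $\mathcal A$ be the event that all of the following hold:

- $\|M\|\le\Lambda$ and $\mathcal C\subseteq\gamma\cap\gamma'$;
- $|\theta_j-\theta'_j|\le2T$ for every $j\in\mathcal O$;
- every cluster has size at most $k_0$;
- $\|J_U\|\le20\ell\eta$.

On $\mathcal E\cap\mathcal E'$ we have $\mathcal C\subseteq\gamma\cap\gamma'$, the second condition holds, and $U=U_1\cup U_2$. Put $k=\lfloor k_0\rfloor+1$. Given a core with $\|M\|\le\Lambda$, Result 4 and (6) bound the probability that $U_1\cup U_2$ contains a connected set of size $k$ by

$$p(e\Delta q)^k\le p\,\omega^{k_0/4}=\varepsilon/8 .$$

Together with Results 3 and 5, this gives

$$P(\mathcal A^c)\le\varepsilon/2+3\varepsilon/8\le\varepsilon .$$

We set $r(z)=P(\mathcal A^c\mid z)$. If $\|M\|>\Lambda$ then $r(z)=1$ and (5) is trivial. So from now on fix $z$ with $\|M\|\le\Lambda$. Let $\mathcal B$ be the family of nonempty connected subsets of $\mathcal O$ of size at most $k_0$.

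**Result 6.** *For every $f$,*

$$
\mathrm{Var}_\pi(f)\le4\sum_{B\in\mathcal B}\mathbb E_\pi\{f(\gamma\cup B)-f(\gamma)\}^2+r(z)\,\mathrm{osc}(f)^2 .
$$

**Proof of Result 6:** Restrict the posterior to $\mathcal C\subseteq\gamma$ and integrate out $\theta_{\mathcal C}$. The vector $t=\theta_{\mathcal O}$ then has density proportional to

$$\exp(-\tfrac12t^TMt+\lambda^Tt)$$

with respect to its product prior, for some vector $\lambda$ depending on $z$. Put $t'=\theta'_{\mathcal O}$ and $d=t-t'$. The pair $(t,t')$ has density proportional to

$$
\exp\left\{-\tfrac14(t+t')^TM(t+t')+\lambda^T(t+t')-\tfrac14d^TMd\right\}. \tag{9}
$$

Consider exchanging $t$ and $t'$ on a cluster. This preserves the product prior of the pair, the sum $t+t'$, the set $U$ and the event $\mathcal A$. It changes the sign of $d$ on that cluster.

On $\mathcal A$, condition on the orbit of $(t,t')$ under all such exchanges. Fix a reference pair in the orbit, and let $d_B$ be its difference vector restricted to the cluster $B$. The orbit is indexed by signs $x_B\in\{\pm1\}$, with $d=\sum_Bx_Bd_B$.

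Between different clusters $M$ agrees with $J$, and terms within a cluster do not depend on $x$. So by (9) the conditional law of $x$ is proportional to $\exp(x^TAx/2)$, where

$$A_{BB'}=-\tfrac12d_B^TJd_{B'}.$$

The vectors $d_B$ have disjoint supports, and $\|d_B\|^2\le4T^2k_0\le8\kappa\ell^2$. Therefore

$$\|A\|\le\tfrac12\cdot8\kappa\ell^2\cdot20\ell\eta=\tfrac14 .$$

Adding $I/4$ to $A$ does not change the law of $x$, so Lemma 2 applies with $1-\|A+I/4\|\ge1/2$.

Write $f(\gamma)=F(x)$, so that $f(\gamma')=F(-x)$. The law of $x$ is symmetric. Hence, conditionally on the orbit,

$$
\tfrac12\,\mathbb E\{F(x)-F(-x)\}^2\le2\,\mathrm{Var}(F)\le4\sum_B\mathbb E\,\mathrm{Var}(F\mid x_{-B}).
$$

The model $\gamma\cup B$ does not depend on $x_B$. A variance is at most the mean square about any constant, so

$$\mathbb E\,\mathrm{Var}(F\mid x_{-B})\le\mathbb E\{f(\gamma)-f(\gamma\cup B)\}^2 .$$

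On $\mathcal A$ every cluster belongs to $\mathcal B$, and $\mathcal B$ depends only on $z$. We may therefore enlarge the sum to all of $\mathcal B$ and average over orbits. The result follows from $\mathrm{Var}_\pi(f)=\tfrac12\mathbb E\{f(\gamma)-f(\gamma')\}^2$, bounding the contribution of $\mathcal A^c$ by $r(z)\,\mathrm{osc}(f)^2$. □

**Proof of Main Result 1:** It remains to replace the insertion of a block by single insertions. By Result 1(a), if $\gamma\sim\pi$ then $\gamma\cup S$ has density at most $(1+1/\omega)^{|S|}\le(2/\omega)^{|S|}$ with respect to $\pi$. Inserting the elements of $B$ one at a time and using the Cauchy–Schwarz inequality gives

$$
\mathbb E_\pi\{f(\gamma\cup B)-f(\gamma)\}^2\le|B|\,(2/\omega)^{|B|}\sum_{j\in B}\mathbb E_\pi\{f(\gamma\cup\{j\})-f(\gamma)\}^2 .
$$

By (6), $4e\Delta\le\omega^{-1/4}$. After summing over $B\in\mathcal B$, the coefficient of each $j$ is at most

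$$
\sum_{1\le k\le k_0}k\,(2e\Delta/\omega)^k\le\sum_{1\le k\le k_0}\omega^{-5k/4}\le2\,\omega^{-5k_0/4}=2e^{5\ell}.
$$

Result 6 now gives (5). □

### B.2. Proof of Main Result 2

Put $\delta=1/(5N)$. The assumptions imply that $p$, $\kappa$, $s$ and $1/\rho$ are at most $N$. Choose

$$
L=\frac{13N^5}{\delta},\qquad K=\left\lceil\frac{L^2}{\delta^4}\right\rceil,\qquad \varepsilon=\left(\frac{\delta^4}{21KL^2}\right)^2,\qquad m=\left\lceil\frac{56N^3(8N/\varepsilon)^5}{\varepsilon}\right\rceil .
$$

Take $a$ large enough that $K$, $m$ and $8N/\varepsilon$ are at most $N^a$.

*Step 1: every level is a correctly specified model.* For each $i$ we have $z_i=\theta+e_i$, where $e_i\sim N(0,\Sigma_i)$ is independent of $\theta$. Also $\Sigma\preceq\Sigma_i\preceq\kappa I$. Hence $\Sigma_i^{-1}$ has diagonal entries at most one, and $\Sigma_i$ has diagonal entries at most $\kappa$. The proof of Main Result 1 therefore gives (5) for $\pi_i$, with a remainder $r_i$ satisfying $\mathbb Er_i\le\varepsilon$.

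*Step 2: neighbouring levels are close.* Regard $h_i$ as a function of $u\in[0,1]$, and let $Y=\|z\|+\sqrt\kappa\|\xi\|$. The covariance matrix in (3) has inverse of norm at most $\|G\|\le p$, and derivative of norm at most $2\kappa$. The perturbed data vector and its derivative have norm at most $Y$. Differentiating the Gaussian log-density gives

$$
\sup_{u,\gamma}|\partial_u\log h|\le\kappa p^2(1+2Y^2).
$$

Since $\mathbb EY^2\le6N^2$, the right side has mean at most $13N^5$. It is therefore at most $L$ on an event $\mathcal G$ of probability at least $1-\delta$. On $\mathcal G$, the function $g_i=\log(h_i/h_{i+1})$ satisfies $|g_i|\le L/K\le1$. In particular $\pi_{i+1}/\pi_i\le e^2$.

*Step 3: mixing within a level.* Fix $(y,\xi)\in\mathcal G$, and let $P_i$ be the Gibbs kernel for $\pi_i$. Given $|g|\le1$, put $f=g\pi_{i+1}/\pi_i$ and $V_k=\mathrm{Var}_{\pi_i}(P_i^kf)$. Then $V_0\le e^4$ and $\mathrm{osc}(P_i^kf)\le2e^2$.

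Since $P_i$ is positive semidefinite, Result 1(b) gives

$$V_k-V_{k+1}\ge\langle P_i^kf,(I-P_i)P_i^kf\rangle_{\pi_i}\ge\alpha\,\mathcal D(P_i^kf).$$

Apply (5) to $P_i^kf$ and average over $k<m$. As $V_k$ is nonincreasing and $1/\alpha\le7N^3$, we obtain $V_m\le e^4\varepsilon+4e^4r_i$. By reversibility, the signed measure $g\pi_{i+1}$ therefore satisfies

$$
\|(g\pi_{i+1})P_i^m-\pi_{i+1}(g)\,\pi_i\|_1\le\tau_i:=2e^2\sqrt{\varepsilon+r_i}. \tag{10}
$$

Let $\tau=\sum_{i<K}\tau_i$. Then $\mathbb E\tau\le21K\sqrt\varepsilon=\delta^4/L^2$.

Write $\gamma^{(i)}$ for the state at the end of level $i$. Markov kernels contract the $L^1$ norm. So (10) with $g=1$ shows that the law of $\gamma^{(i)}$ is within $\sum_{k\ge i}\tau_k$ of $\pi_i$ in $L^1$. The target $\pi_0=\pi$ does not depend on $\xi$. The expected total variation error is thus at most $\delta+\mathbb E\tau\le1/N$.

*Step 4: the weight.* Let $\bar g_i=g_i-\pi_{i+1}(g_i)$, so that $|\bar g_i|\le2L/K$. For $l<i$ we claim that

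$$
\left|\mathbb E\{\bar g_i(\gamma^{(i+1)})\,\bar g_l(\gamma^{(l+1)})\mid y,\xi\}\right|\le(2L/K)^2\,\tau .
$$

To see this, replace the law of $\gamma^{(i+1)}$ by $\pi_{i+1}$, which costs $\sum_{k>i}\tau_k$ in $L^1$. Then apply (10) to the measure $\bar g_i\pi_{i+1}$, whose total mass is zero.

It follows that $\sum_i\bar g_i(\gamma^{(i+1)})$ has conditional second moment at most $4L^2(1/K+\tau)$. Moreover $Z_i/Z_{i+1}=\pi_{i+1}(e^{g_i})$, so Jensen's inequality and Hoeffding's lemma give

$$0\le\log(Z_i/Z_{i+1})-\pi_{i+1}(g_i)\le L^2/(2K^2).$$

Since $p(y\mid\psi)=c(y)Z_0$, we conclude that

$$
\mathbb E\left[\mathbf 1_{\mathcal G}\left|\log\frac W{p(y\mid\psi)}\right|\right]\le2L\left(\frac1K+\mathbb E\tau\right)^{1/2}+\frac{L^2}{2K}\le4\delta^2 .
$$

By Markov's inequality, the absolute logarithm exceeds $\delta$ with probability at most $4\delta+\delta=1/N$. □

### B.3. Proof of Main Result 3

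Result 1(a) gives

$$1\ge\sum_{S\subseteq\gamma^c}\pi(\gamma\cup S)\ge(1+\omega)^{p-|\gamma|}\,\pi(\gamma).$$

Every model with $|\gamma|\le(1+\rho)p/2$ therefore has posterior probability at most $N_0^{-2}$. By (A2), the expected posterior mass of the larger models equals their prior mass. This is at most $e^{-(1-\rho)^2p/2}$ by Hoeffding's inequality. □

### B.4. Proof of Main Result 4

Use the values of $K$ and $m$ that Main Result 2 provides for $N^6$. An admissible $\psi$ has $s\le N^3$, so that result applies to it with $N^6$ in place of $N$.

*Step 1: reduction to a tail bound.* Fix $y$. Let $Q$ be the law of one complete run, including $\psi$ and $\xi$, and put $w=W/p(y)$. By Result 2, $Q^*=wQ$ is a probability measure whose $(\gamma,\psi)$ marginal is the posterior. For a level $H$ to be chosen, let $t(y)=Q^*(w>H)$.

Let $f$ take values in $[0,1]$. As in [7], split $wf$ according to whether $w\le H$. Over $R$ independent runs, the average of the first part has variance at most $H/R$. The average of the second part is within $2t(y)$ of its mean in $L^1$, and the same bound holds for the maximum over several functions $f$. In particular, $\bar w=R^{-1}\sum_rw_r$ satisfies

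$$\mathbb E(|\bar w-1|\mid y)\le\sqrt{H/R}+2t(y).$$

Next,

$$
\left|\frac{\sum_rw_rf_r}{\sum_rw_r}-\frac1R\sum_rw_rf_r\right|\le|\bar w-1| .
$$

Taking $f$ to be the indicator of an event bounds the total variation error by $\mathbb E(|\bar w-1|\mid y)$. Drawing $\beta$ from its exact conditional distribution does not increase this error. Taking $f=\gamma_j$ for all $j$ at once costs a factor $\sqrt p$ in the variance term. Hence each of (a)–(c) is at most

$$
4\,\mathbb E\,t(y)+2\sqrt{pH/R}. \tag{11}
$$

*Step 2: the tail bound.* Write $w=w_1w_2$, where $w_1=W/p(y\mid\psi)$ and $w_2=p(y\mid\psi)/p(y)$. Average $Q^*$ over $y$. Then $(\psi,y)$ follows the model, and the rest of the run has density $w_1$ with respect to its law in Algorithm 1. For admissible $\psi$, Main Result 2 shows that $w_1\le2$ with probability at least

$$e^{-N^{-6}}(1-N^{-6})\ge1-2N^{-6}.$$

For $w_2$, put $\delta=1/(32N)$ and $\zeta=\delta/(4N^4)$. Divide the space of $(\log\sigma^2,\log\sigma_\beta^2,\operatorname{logit}\rho)$ into cubes of side $\zeta$. For admissible $\psi$ all three coordinates lie in $[-\log N,\log N]$. Indeed, $s_*\le s\le N^3$ forces $\rho(1-\rho)\ge N^{-1/2}$. At most $n_0=(2+2\zeta^{-1}\log N)^3$ cubes therefore contain admissible points.

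Given $\gamma$, the response has covariance $\sigma^2I+\sigma_\beta^2X\Gamma X^T$. Moving $\psi$ within its cube changes this matrix by a factor between $e^{-\zeta}$ and $e^\zeta$ in the positive semidefinite order. It changes the log prior probability of $\gamma$ by at most $p\zeta$. So it changes $\log p(y\mid\psi)$ by at most

$$\zeta\,(n+p+\|y\|^2/\sigma^2).$$

For admissible $\psi$ we have $\mathbb E(\|y\|^2/\sigma^2\mid\psi)\le n+ps\le2N^4$. The change is therefore at most one, except with probability $\delta$.

The probability that $\psi$ is admissible and its cube has prior mass below $\delta/n_0$ is at most $\delta$. For admissible $\psi$ outside these two exceptional events,

$$p(y)\ge e^{-1}(\delta/n_0)\,p(y\mid\psi),$$

that is, $w_2\le en_0/\delta$. With $H=2en_0/\delta$ we obtain

$$
\mathbb E\,t(y)\le P(\psi\text{ is not admissible})+2N^{-6}+2\delta .
$$

Take $R=\lceil16N^3H\rceil$. Then (11) is at most $1/N+4P(\psi\text{ is not admissible})$. □
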